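\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{condition}[theorem]{Condition}

\newcommand{\eg}{\varepsilon_{\mathrm{geom}}}
\newcommand{\et}{\varepsilon_{\mathrm{total}}}

\title{Worst-Case Signal Compression:\\
Lattice Point Bounds by Division with Remainder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When signals of length $k$ and $\ell^2$ norm at most $R$ are rounded toward zero with precisions $\varepsilon_1,\dots,\varepsilon_k$, the codebook is the set of lattice points in a diagonal ellipsoid.
We show by division with remainder that its size lies between $P$ and $8^kP$, where $P=\prod_i\lceil R/(\sqrt k\,\varepsilon_i)\rceil$.
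Taking logarithms proves the entropy bound of Iosevich, Vagharshakyan and Wyman in the whole range where it is valid, namely when the average of $\max\{0,\ln(\sqrt k\,\varepsilon_i/R)\}$ is bounded.
The proof is a finite count and uses neither Fourier analysis nor the volume of a ball.
\end{abstract}

\section{Introduction}

A signal of bounded energy can be stored by rounding each coordinate to its own prescribed precision. If nothing else is known about the signal, the cost of storage is the logarithm of the number of possible outcomes. For long signals, it matters how this cost depends on the dimension.

Let $\tau(k)$ be the number of outcomes for signals $f:\{1,\dots,k\}\to\mathbb R$ with $\sum_i f(i)^2\le R^2$, rounded toward zero with precisions $\varepsilon_1,\dots,\varepsilon_k>0$. Write $\et$ for the sum of the precisions and $\eg$ for their geometric mean. The main theorem of Iosevich, Vagharshakyan and Wyman \cite[Theorem 2.4]{IVW1} is the estimate
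\begin{equation}\label{mainbound}
\frac{\ln\tau(k)}{k}\le \ln R-\ln\eg-\frac12\ln k+O(1)
\end{equation}
in the regime $k\le c_0R^{1+1/k}$, together with its variant for balanced precisions, in which $\et/k$ replaces $\eg$.

This estimate needs a restriction on the size of the precisions, and is false without one (Remark \ref{rem:scale}). The restriction is absent from the printed statement in \cite{IVW1}, but the proof there takes $\et/k$ to be bounded. In a revised version \cite{IVW2}, the same authors give a two-sided estimate for arbitrary precisions, which identifies the exact restriction: the quantity
\begin{equation}\label{delta}
\delta=\frac1k\sum_{i=1}^k\ln_+\frac{\sqrt k\,\varepsilon_i}{R},
\qquad\text{where }\ln_+t=\max\{0,\ln t\},
\end{equation}
must be bounded.

We give a short proof of the two-sided estimate, and hence of \eqref{mainbound} in every case where it is true. Specifically, for all $k$, $R$ and $\varepsilon_i$ we show that the term $O(1)$ in \eqref{mainbound} can be taken to be $\delta+\ln16$, and cannot be smaller than $\delta$.

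The argument has one step. We divide the absolute value of the $i$th entry of a code vector by the integer $\lceil R/(\sqrt k\,\varepsilon_i)\rceil$. The remainders account for the main term. The energy constraint forces the quotients to add up to at most $k$, so the quotients and signs together fit into $3k$ bits.

\subsection*{Organization}

Section \ref{section:compression} states the theorem and discusses the earlier proofs. Section \ref{section:division} contains the count, and Section \ref{section:entropy} deduces the theorem by taking logarithms. No result from the literature is used in the proofs.

\section{Compression}\label{section:compression}

\subsection{Signals and code vectors}

Throughout, $k\ge1$ is an integer and $R,\varepsilon_1,\dots,\varepsilon_k$ are positive real numbers. The code vector $\vec u\in\mathbb Z^k$ of a signal $f$ is obtained by rounding each $f(i)/\varepsilon_i$ toward zero. Since $|u_i\varepsilon_i|\le|f(i)|$, the energy constraint $\sum_i f(i)^2\le R^2$ gives
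\begin{equation}\label{ellipsoid}
\sum_{i=1}^k\varepsilon_i^2u_i^2\le R^2.
\end{equation}
Conversely, each integer solution of \eqref{ellipsoid} is the code vector of the admissible signal $f(i)=u_i\varepsilon_i$.

\begin{definition}[Codebook size]
We denote by $\tau(k)$ the number of vectors $\vec u\in\mathbb Z^k$ that satisfy \eqref{ellipsoid}.
\end{definition}

\subsection{The entropy bound}

We abbreviate the main term of \eqref{mainbound} as
\[
L=\ln R-\ln\eg-\frac12\ln k.
\]
The following hypothesis from \cite{IVW1} is needed only to pass from $\eg$ to $\et/k$.

\begin{condition}[Balanced precisions]\label{cond:balanced}
For a constant $C\ge1$, every $\varepsilon_i$ lies between $\et/(Ck)$ and $C\et/k$.
\end{condition}

\begin{theorem}\label{thm:main}
For all $k\ge1$, $R>0$ and $\varepsilon_1,\dots,\varepsilon_k>0$, with $\delta$ as in \eqref{delta},
\begin{equation}\label{twosided}
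L+\delta\le\frac{\ln\tau(k)}{k}\le L+\delta+\ln16.
\end{equation}
Thus \eqref{mainbound} holds uniformly over a family of parameters if and only if $\delta$ is bounded on that family.

In particular, if $R\ge1$, $k\le c_0R^{1+1/k}$ and $\et/k\le B$, then
\begin{equation}\label{explicit}
\frac{\ln\tau(k)}{k}\le\ln R-\ln\eg-\frac12\ln k+A,
\end{equation}
where $A=\ln16+\ln(1+B\sqrt{c_0})$. If Condition \ref{cond:balanced} holds as well, then
\begin{equation}\label{explicit-balanced}
\frac{\ln\tau(k)}{k}\le\ln R-\ln\left(\frac{\et}{k}\right)-\frac12\ln k+A+\ln C.
\end{equation}
With $A=\delta+\ln16$ instead, \eqref{explicit} holds for all parameters, and \eqref{explicit-balanced} holds under Condition \ref{cond:balanced} alone.
\end{theorem}

\begin{corollary}[Volume interpretation]\label{cor:volume}
Let $V$ be the volume of the ellipsoid in $\mathbb R^k$ defined by \eqref{ellipsoid}. Then $\tau(k)\le(8e^{\delta})^kV$.
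\end{corollary}

\subsection{Relation to lattice point counting and coding}

Inequality \eqref{twosided} is Theorem 1.2 of \cite{IVW2} with an explicit constant, and the criterion in terms of $\delta$ corresponds to Corollary 1.3 there. Our contribution is the proof. The analytic arguments of \cite{IVW1,IVW2} rest on Landau's difference formula \cite{EL}, Olenko's bound for Bessel functions \cite{O} and Abel summation.

The simplest earlier proof we know is the geometric one in \cite[Remark 1.6]{IVW2}. It first reduces to the range $R\ge\sqrt k\max_i\varepsilon_i$, by an argument from Section 6 of that paper. It then packs disjoint boxes into a ball of radius $3R/2$ and compares volumes. The term $-\frac12\ln k$ comes from estimating the volume $\pi^{k/2}/\Gamma(\frac k2+1)$ of the unit ball. Our count treats all precisions at once and dispenses with the reduction, the packing, the volume formula and the estimate of the Gamma function. Our lower bound is the inscribed-box observation of \cite{IVW2}.

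The ingredients of the count are classical. Storing an integer as a remainder and a quotient written in unary is Golomb's code \cite{G}. Counting integer points on a sphere by signs and ``stars and bars'' appears in Dai, Gujjar and Stephens-Davidowitz \cite[Section 1.1.2]{DGS}, who also discuss the volume method and the theta function method of Mazo and Odlyzko \cite{MO}. The underlying geometric fact, that $e^{O(k)}$ cubes of side $k^{-1/2}$ cover the unit ball, is contained in Sch\"utt's estimates for entropy numbers \cite{S}. Related encodings of rounded vectors are used in \cite{AK} and \cite[Appendix B.1]{FIKKP}. What we add is the observation that, with a suitable divisor in each coordinate, these devices settle the problem for every diagonal ellipsoid.

\section{Division with remainder}\label{section:division}

Put
\[
a_i=\frac{R}{\sqrt k\,\varepsilon_i},\qquad m_i=\lceil a_i\rceil,\qquad P=m_1m_2\cdots m_k.
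\]
In this notation \eqref{ellipsoid} reads
\begin{equation}\label{normalized}
\sum_{i=1}^k\left(\frac{u_i}{a_i}\right)^2\le k.
\end{equation}

\begin{lemma}\label{lem:count}
We have $P\le\tau(k)\le8^kP$.
\end{lemma}

\begin{proof}
Since $m_i-1<a_i$, each of the $P$ integer vectors with $0\le u_i\le m_i-1$ satisfies \eqref{normalized}. This is the lower bound.

Now let $\vec u\in\mathbb Z^k$ satisfy \eqref{normalized}, and divide with remainder:
\[
|u_i|=q_im_i+r_i,\qquad 0\le r_i<m_i.
\]
Each $q_i$ is an integer with $0\le q_i\le|u_i|/a_i$, so
\[
\sum_{i=1}^kq_i\le\sum_{i=1}^kq_i^2\le k.
\]
The $k$ numbers
\[
q_1+1<q_1+q_2+2<\dots<q_1+\dots+q_k+k
\]
therefore form a subset of $\{1,\dots,2k\}$, and this subset determines $q_1,\dots,q_k$. Hence $\vec u$ is determined by the subset (at most $4^k$ choices), the signs (at most $2^k$ choices) and the remainders (at most $P$ choices).
\end{proof}

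\section{The entropy estimate}\label{section:entropy}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We have $L=\frac1k\sum_i\ln a_i$ and $\delta=\frac1k\sum_i\ln_+(1/a_i)$, so
\[
L+\delta=\frac1k\sum_{i=1}^k\ln\max\{1,a_i\}.
\]
Since $\max\{1,a_i\}\le m_i\le2\max\{1,a_i\}$, taking logarithms in Lemma \ref{lem:count} gives \eqref{twosided}. Its upper bound is \eqref{explicit} with $A=\delta+\ln16$.

Suppose that $R\ge1$, $k\le c_0R^{1+1/k}$ and $\et/k\le B$. Then $k\le c_0R^2$, and concavity of the logarithm gives
\[
\delta\le\frac1k\sum_{i=1}^k\ln(1+\sqrt{c_0}\,\varepsilon_i)\le\ln(1+B\sqrt{c_0}).
\]
This proves \eqref{explicit} with $A=\ln16+\ln(1+B\sqrt{c_0})$.

Finally, Condition \ref{cond:balanced} places $\eg$ between $\et/(Ck)$ and $C\et/k$. Thus \eqref{explicit} implies \eqref{explicit-balanced} for either value of $A$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:volume}]
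By \eqref{normalized}, the ellipsoid contains $\prod_i[-a_i,a_i]$, so $V\ge(2e^{L})^k$. By \eqref{twosided}, $\tau(k)\le(16e^{L+\delta})^k\le(8e^\delta)^kV$.
\end{proof}

\begin{remark}\label{rem:scale}
A restriction on the size of the precisions cannot be omitted from \eqref{mainbound}, as is also noted in \cite[Remark 1.5]{IVW2}. Take $R=\max\{2,k/c_0\}$ and $\varepsilon_i=2R$ for all $i$. The precisions are balanced and $k\le c_0R^{1+1/k}$. However, $\tau(k)=1$, while $L=-\ln2-\frac12\ln k\to-\infty$.
\end{remark}

\begin{remark}
The proof of Lemma \ref{lem:count} describes an encoder. It spends $2k$ bits on the subset, $k$ bits on the signs, and $\lceil\log_2P\rceil$ bits on the remainders, read as one mixed-radix integer. Since $P\le\tau(k)$, this is at most three bits per coordinate more than the shortest fixed-length binary indexing of the codebook.
\end{remark}

\begin{remark}
The revised paper contains an additional result \cite[Theorem 1.1]{IVW2}, a bound for $|\tau(k)/V-1|$ when every semiaxis is at least $64k$. That finer estimate is not part of the theorem of \cite{IVW1}, and our argument does not give it.
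\end{remark}

\begin{thebibliography}{9}

\bibitem{AK}
N. Alon and B. Klartag,
\emph{Optimal compression of approximate inner products and dimension reduction},
Proc. 58th IEEE Symposium on Foundations of Computer Science (2017), 639--650.

\bibitem{DGS}
J. Dai, R. Gujjar and N. Stephens-Davidowitz,
\emph{Some bounds on the number of integer points in a ball or on a sphere},
arXiv:2611.40262 (2026).

\bibitem{FIKKP}
Y. Feng, P. Indyk, M. Kapralov, D. Krachun and B. Prokhorov,
\emph{DASHQuant: Provable quantization with a single randomized Hadamard transform},
arXiv:2605.13810 (2026).

\bibitem{G}
S. W. Golomb,
\emph{Run-length encodings},
IEEE Trans. Inform. Theory \textbf{12} (1966), 399--401.

\bibitem{IVW1}
A. Iosevich, A. Vagharshakyan and E. Wyman,
\emph{High-dimensional signal compression: Lattice point bounds and metric entropy},
arXiv:2604.03178, version of April 2026.

\bibitem{IVW2}
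A. Iosevich, A. Vagharshakyan and E. Wyman,
\emph{Uniform lattice-point asymptotics for high-dimensional ellipsoids},
arXiv:2604.03178, revised version dated December 8, 2026.

\bibitem{EL}
E. Landau,
\emph{Zur analytischen Zahlentheorie der definiten quadratischen Formen},
Sitzungsber. K\"onigl. Preuss. Akad. Wiss. (1915), 458--476.

\bibitem{MO}
J. E. Mazo and A. M. Odlyzko,
\emph{Lattice points in high-dimensional spheres},
Monatsh. Math. \textbf{110} (1990), 47--61.

\bibitem{O}
A. Ya. Olenko,
\emph{Upper bound on $\sqrt{x}J_\nu(x)$ and its applications},
Integral Transforms Spec. Funct. \textbf{17} (2006), 455--467.

\bibitem{S}
C. Sch\"utt,
\emph{Entropy numbers of diagonal operators between symmetric Banach spaces},
J. Approx. Theory \textbf{40} (1984), 121--128.

\end{thebibliography}

\end{document}
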